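\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thmlow}{Theorem \ref{thm:lower}}
\newtheorem*{thmup}{Theorems \ref{thm:upper} and \ref{thm:oracle}}
\newtheorem*{thmsep}{Theorem \ref{thm:sep} (summary)}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathfrak{d}_T}
\newcommand{\AMO}{\mathcal{AMO}}
\newcommand{\pimax}{\pi_{\max}}
\newcommand{\BC}{\textnormal{\textsc{BlockCover}}}
\newcommand{\Design}{\textnormal{\textsc{Design}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

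\title{Efficient Optimal Learning for Every Policy Class\\
in Robust Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle-efficient contextual bandit algorithms are called optimal because they
match a lower bound for the hardest policy class of a given size. We ask
whether one such algorithm can be optimal for whichever class it is given.
Among learners that tolerate corrupted rewards, the answer is yes. We define a
combinatorial dimension that determines their best regret, up to logarithmic
factors, for every class and every horizon. Our algorithm attains this regret
with polynomially many calls to a cost-sensitive classification oracle,
without knowing the dimension, the context distribution or the amount of
corruption. Without tolerance the answer is no. There are classes with minimax
regret $\tilde O(T^{9/10})$ on which polynomially many oracle calls cannot
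avoid linear regret.
\end{abstract}

\section{INTRODUCTION}

A contextual bandit learner goes through three steps in each of $T$ rounds:
\begin{enumerate}
\item It is shown a context $x$.
\item It picks one of $K$ actions.
\item It sees the reward of that action and of no other.
\end{enumerate}
Its regret is its shortfall against the best policy in a class $\Pi$ of $N$
policies. For i.i.d.\ data, \citet{Dudik11} showed that regret
$\tilde O(\sqrt{KT\ln N})$ is attainable in polynomial time, given an oracle
that solves supervised cost-sensitive classification over $\Pi$.

This rate is optimal in the sense that \emph{some} class of $N$ policies
requires it. Supervised learning offers much more. The VC dimension determines
the minimax rate of \emph{each} binary class, and empirical risk minimization
attains that rate for all classes at once. For bandits the difference is
large. A class of VC dimension $v$ can have minimax regret of order
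$\sqrt{(K+v)T}$ or of order $\sqrt{KvT}$. When $K$ and $v$ are both about
$\sqrt T$, this is the difference between $T^{3/4}$ and no learning at all.

Two questions follow. Which property of a class determines its regret? And
does a supervised oracle suffice to attain that regret? We show that the
answers depend on whether the learner may rely on the rewards being
\emph{exactly} i.i.d. Call a learner tolerant if corrupting the rewards by a
total of $C$ adds only $\tilde O(C)$ to its regret bound. For tolerant
learners both parts of the supervised picture hold: a dimension determines the
rate, and a single oracle-efficient algorithm attains it. Intolerant learners
can do polynomially better on some classes, and no oracle-efficient algorithm
can match them on all classes.

\subsection{PREVIOUS WORK AND MOTIVATION}

EXP4 and its variants \citep{Auer02,Beygelzimer11} obtain regret
$O(\sqrt{KT\ln N})$ by enumerating policies. After \citet{Dudik11}, the number
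of oracle calls was greatly reduced by \citet{Agarwal14}. Oracle-efficient
learning was extended to adversarial rewards with i.i.d.\ contexts
\citep{Rakhlin16}, where the square-root rate was recently reached by
\citet{Banihashem26}. All of these square-root bounds multiply the number of
actions by the complexity of the whole class, and the matching lower bound
uses a specially built class \citep{Agarwal12}.

Less is known about individual classes. \citet{McMahan09} and
\citet{Eldowa24} replace $K$ by a measure of disagreement among the policies.
Their bounds keep the product form, and their algorithms enumerate $\Pi$.
\citet{Hanneke26} introduce a dimension for realizable PAC classification with
bandit feedback, where one policy is always right and exploration costs only
samples. Here rewards are arbitrary and exploration is paid for in regret.

Corrupted stochastic rewards were introduced by \citet{Lykouris18}, and regret
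additive in the corruption has become the standard goal \citep{Gupta19}. This
is a weak form of robustness. Every regret bound that holds against adaptively
chosen rewards, such as that of EXP4, implies it.

We borrow several ideas. The minimax argument that answers a random policy
with its own distribution is from \citet{Dudik11}. \citet{Wagenmaker21} design
exploration in linear bandits by minimizing the expected maximum of a noise
process, and \citet{Banihashem26} tune the scales of such a process by convex
optimization. Treating a new context symmetrically with a sample goes back to
\citet{Haussler94}, and bounding packings by random projection to
\citet{Dudley78}. The intolerant learner of Section~\ref{sec:exact} is in the
spirit of active testing \citep{Blum18}. \citet{HazanKoren16} proved that
optimization oracles are insufficient in fully adversarial online learning,
whereas our oracle lower bound is for i.i.d.\ data.

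\subsection{WHAT WE PROVE}

In Section~\ref{sec:setting} we define the \emph{block dimension} $\bd$ of a
class. It measures how many disjoint sets of context-action pairs the class
can shatter, each by policies that mostly avoid the other sets. It is at most
$K\log_2N$ and can be as small as $O(K+v)$. Let $L=\lceil\log_2(KT^2)\rceil$.
Section~\ref{sec:lower} proves a lower bound that applies to all algorithms,
including those tailored to the class and given unlimited time.

\begin{thmlow}
Fix any class $\Pi$, horizon $T$ and $\kappa\ge1$. If an algorithm has regret
at most $R+\kappa C$ for all distributions and adversaries, then
$R\ge\sqrt{T\bd}/(96\kappa)$.
\end{thmlow}

Our main result, in Sections~\ref{sec:alg} and~\ref{sec:oracle}, is a matching
algorithm whose only inputs are $K$, $T$ and the oracle.

\begin{thmup}
For every class, distribution and adversary, the regret of $\BC$ is
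\[
O\Bigl(L^8\sqrt{T\bd}+L^2C\Bigr).
\]
The algorithm uses $\mathrm{poly}(K,T)$ oracle calls and additional time.
\end{thmup}

So whenever any algorithm guarantees $R+\tilde O(C)$ for $\Pi$, ours
guarantees $\tilde O(R+C)$. No factor of $\ln N$ is hidden in this comparison.
The main new ingredient is a one-sided deviation bound (Lemma~\ref{lem:key}),
which replaces the usual combination of a variance constraint and a union
bound. A second ingredient (Lemma~\ref{lem:transfer}) carries exploration from
a sample to new contexts without any uniform convergence over exploration
distributions.

Section~\ref{sec:exact} shows that the restriction to tolerant competitors is
necessary.

\begin{thmsep}
For infinitely many $T$ there is a family of classes, each with minimax regret
$\tilde O(T^{9/10})$ when $C=0$, such that every algorithm making at most
$2^{T^{1/5}}/T^3$ oracle calls has regret at least $T/20$ on one of them, also
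with $C=0$.
\end{thmsep}

All bounds are on expected regret. We have not optimized the powers of $L$ or
the running time. We do not characterize the regret of learners that are both
intolerant and computationally unbounded.

\section{SETTING AND DEFINITIONS}\label{sec:setting}

\subsection{THE SETTING}

Let $X$ be the set of contexts, $A$ a set of $K\ge2$ actions, and $T\ge2$ the
horizon. The class $\Pi$ consists of $N\ge2$ distinct maps $X\to A$. We take
it finite to avoid questions of measurability.

In round $t$, a pair $(x_t,r_t)\in X\times[0,1]^A$ is drawn independently from
an unknown distribution $D$. An adversary, who sees this pair and all earlier
rounds, replaces $r_t$ by some $\tilde r_t\in[0,1]^A$. The learner then sees
$x_t$, draws an action $a_t$, and observes $\tilde r_t(a_t)$. The
\emph{corruption} is
\[
C\doteq\E\sum_{t=1}^T\|\tilde r_t-r_t\|_\infty .
\]
The usual i.i.d.\ setting is the case $C=0$.

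\begin{Def}
An argmax oracle ($\AMO$) takes a list of pairs $(x_i,w_i)\in X\times\R^A$ and
returns a policy in $\Pi$ that maximizes $\sum_iw_i(\pi(x_i))$. An
\emph{oracle algorithm} accesses $\Pi$ only by calling $\AMO$ and evaluating
the policies it returns.
\end{Def}

\subsection{REGRET}

Let $\eta_D(\pi)\doteq\E_{(x,r)\sim D}\,r(\pi(x))$, let $\pimax$ maximize it,
and let $\Delta_D(\pi)\doteq\eta_D(\pimax)-\eta_D(\pi)$. The \emph{regret} is
\[
\E\sum_{t=1}^T\bigl(\eta_D(\pimax)-\tilde r_t(a_t)\bigr).
\]
If an algorithm comes within $R$ of every fixed policy on adaptively chosen
rewards, its regret in this sense is at most $R+C$.

We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$. For a
distribution $P$ over $\Pi$ we put $W_P(x,a)\doteq\Pr_{\pi\sim P}[\pi(x)=a]$.

\subsection{THE BLOCK DIMENSION}

We identify a policy with its graph, a subset of $X\times A$. A family of sets
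\emph{shatters} $B$ if every subset of $B$ is the intersection of $B$ with a
member of the family. Let $v$ be the VC dimension of $\Pi$, that is, the
largest size of a set it shatters. A shattered set lies inside some policy, so
its pairs have distinct contexts.

\begin{Def}
An \emph{$(n,M,d)$-system} consists of $M\ge1$ disjoint \emph{blocks}
$B_1,\dots,B_M\subseteq X\times A$, each of size $d\ge1$, such that:
\begin{enumerate}
\item the blocks together involve at most $n$ contexts;
\item each block is shattered by the policies that contain at most $d$ pairs
from the union of the other blocks.
\end{enumerate}
The \emph{block dimension} of $\Pi$ at horizon $T$ is
\[
\bd\doteq\max\Bigl\{\frac{Md^2}{n}:\ \Pi\text{ has an $(n,M,d)$-system with }
nM\le T\Bigr\}.
\]
\end{Def}

The value of a system is the block size $d$ times $Md/n$, the average number
of blocks that compete for the learner's single action at a context.

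\begin{lem}\label{lem:basic}
Let $K_0\doteq\max_x|\{\pi(x):\pi\in\Pi\}|$.
\begin{enumerate}
\item $\min\{T,\max\{v,K_0\}\}\le\bd\le Kv\le K\log_2N$.
\item If $\Pi$ is closed under permutations of the actions and $T\ge Kv$, then
$\bd=Kv$.
\item If $A_1,A_2,\dots$ partition $A$ and $v_i$ is the VC dimension of $\Pi$
on $X\times A_i$, then $\sqrt{\bd}\le\sum_i\sqrt{|A_i|v_i}$.
\end{enumerate}
\end{lem}
\begin{proof}
A shattered set of size $d$ is a $(d,1,d)$-system. Since $K_0\ge2$, any
$M\le K_0$ of the actions used at a context attaining $K_0$ give a
$(1,M,1)$-system. Every system has $Md\le nK$ and $d\le v$. This proves
part~1. For part~2, the $K$ cyclic shifts of a largest shattered set form a
$(v,K,v)$-system. For part~3, the average number of pairs that a block has in
$X\times A_i$ is at most $\min\{v_i,n|A_i|/M\}\le\sqrt{v_i|A_i|n/M}$, and
these averages sum to $d$.
\end{proof}

For example, suppose that a simple rule of dimension $v_0$ decides whether to
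use one of $K-2$ special actions and which one, and that otherwise a rich
classifier chooses between two ordinary actions. Part~3 gives
$\bd\lesssim v+Kv_0$. In contrast, part~2 and Theorem~\ref{thm:lower} show
that tolerant learners need $\sqrt{KvT}$, up to logarithmic factors, on every
symmetric class.

\section{THE LOWER BOUND}\label{sec:lower}

We plant good actions in one block. The adversary then subtracts from the
rewards whatever the learner could have inferred about them. This hides the
block completely, and it is cheap unless the block is explored heavily.

\begin{thm}\label{thm:lower}
Fix any class $\Pi$, horizon $T$ and $\kappa\ge1$. If an algorithm has regret
at most $R+\kappa C$ for all distributions and adversaries, then
$R\ge\sqrt{T\bd}/(96\kappa)$.
\end{thm}
\begin{proof}
Take a system attaining $\bd$. It involves exactly $n$ contexts, and we draw
contexts uniformly from these. Call the pairs in its blocks \emph{marked}. Put
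\[
\epsilon\doteq\frac1{12\kappa}\sqrt{\frac{nM}T}\le\frac1{12},
\qquad \mu\doteq\frac12-\frac\epsilon8 .
\]
Draw $j\in\{1,\dots,M\}$ and $\sigma\in\{\pm1\}^{B_j}$ uniformly. Rewards are
Bernoulli. Their mean is $\mu+\epsilon\sigma_c$ at $c\in B_j$, is $\mu$ at the
other marked pairs, and is $1/2$ elsewhere. Some policy meets $B_j$ exactly in
$\{c:\sigma_c=1\}$ and has at most $2d$ marked pairs. Hence
\[
\E\,\eta_D(\pimax)\ge\frac12+\frac1n\Bigl(\frac{\epsilon d}2
-\frac{2d\epsilon}8\Bigr)=\frac12+\frac{\epsilon d}{4n}.
\]

Let $m_{t,c}$ be the conditional mean of $\sigma_c$ given $j$ and the
learner's observations before round $t$. The block $B_j$ has at most one pair
$c$ with context $x_t$. The adversary flips the reward of this pair with the
least probability that changes its mean to $\mu+\epsilon(\sigma_c-m_{t,c})$.
The expected cost is $\epsilon|m_{t,c}|$.

Given $j$ and the past observations, the observed reward of every marked pair
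is now Bernoulli with mean exactly $\mu$. So the law of the learner's
transcript does not depend on $j$. Let $\nu_c$ be the expected number of plays
of the marked pair $c$, and let $\nu\doteq\sum_c\nu_c$. The learner's expected
reward is $T/2-\epsilon\nu/8$, so its average regret is at least
\begin{equation}\label{eq:lowreg}
\frac{\epsilon dT}{4n}+\frac{\epsilon\nu}8 .
\end{equation}

The likelihood of each observation involves at most one sign. The signs
therefore remain independent under the posterior, and the martingale $m_{t,c}$
moves only when $c$ is played. By Bayes' rule its increment is then
$\epsilon(1-m_{t,c}^2)(\tilde r_t(a_t)-\mu)/(\mu(1-\mu))$, which has variance
at most $9\epsilon^2$. Thus $\E[|m_{t,c}|\mid j]\le3\epsilon\sqrt{\nu_c}$ for
$c\in B_j$. By Cauchy--Schwarz over the $Md$ marked pairs, the average
corruption $\bar C$ satisfies
\[
\kappa\bar C\le\frac{3\kappa\epsilon^2T}{nM}\sum_c\sqrt{\nu_c}
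\le\frac\epsilon4\sqrt{\frac{\nu dT}n}
\le\frac\epsilon8\Bigl(\nu+\frac{dT}n\Bigr).
\]
Subtracting this from \eqref{eq:lowreg} gives
$R\ge\epsilon dT/(8n)=\sqrt{T\bd}/(96\kappa)$.
\end{proof}

\section{THE BLOCK COVER ALGORITHM}\label{sec:alg}

We work with the losses $\ell_t\doteq1-r_t$,
$\tilde\ell_t\doteq1-\tilde r_t$ and $\ell_D\doteq1-\eta_D$, and estimate them
by importance weighting. The danger is that a bad policy looks good because it
avoids the pairs that happened to be observed. The algorithm simulates this
danger and explores so as to make it small. It never searches for blocks,
which appear only in the analysis.

Fix a list of contexts $x_1,\dots,x_m$. A \emph{pair} now means
$c=(i,a)\in\{1,\dots,m\}\times A$. We write $c\in\pi$ if $\pi(x_i)=a$, and
$W_P(c)\doteq W_P(x_i,a)$. Fix an empirical regret $\Delta:\Pi\to\R$ with
minimum zero, and a \emph{level} $M\in\{1,2,4,\dots,2^{L-1}\}$. Put
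\[
\rho_M\doteq\frac1{8L^2M},\qquad\lambda\doteq\frac1{16L^3},
\]
and let the $\zeta_c$ be independent Bernoulli variables with mean $\rho_M$.
For weights $u_c\ge0$ and distributions $P$ over $\Pi$, define
\begin{align}
\phi_M(u)&\doteq\E\max_{\pi\in\Pi}\Bigl[\sum_{c\in\pi}u_c
\Bigl(1-\frac{\zeta_c}{\rho_M}\Bigr)-\lambda\Delta(\pi)\Bigr],\label{eq:phi}\\
F(P)&\doteq\phi_M\bigl((2-MW_P)_+\bigr)+\lambda\,\E_{\pi\sim P}\Delta(\pi).
\notag
\end{align}
The first term of $F$ measures overfitting on the pairs that $P$ rarely plays.
The second is the price of playing $P$.

If $f$ is convex and $\xi$ has mean zero, then $s\mapsto\E f(s\xi)$ is convex
and minimized at zero, so it is nondecreasing for $s\ge0$. We call this fact
\emph{monotonicity}. It shows that the convex function $\phi_M$ is
nondecreasing in each weight, and that $\phi_M\ge\phi_M(0)=0$.

The subroutine $\Design$ takes the list, $M$ and $\Delta$, and returns a
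random $P$ with
\begin{equation}\label{eq:design}
\E F(P)\le\min F+\frac1{4L}.
\end{equation}
It first shuffles the list, so the law of its output does not depend on the
order of the contexts. Section~\ref{sec:oracle} implements it.

\begin{algorithm}[t]
\caption{$\BC(K,T)$}\label{alg:bc}
Let $\hat\ell_{-1}=\Delta_{-1}=0$. For epochs $e=0,1,\dots$, with $n=2^e$,
until $T$ rounds have passed:
\begin{enumerate}
\item \emph{Greedy rounds.} For $Ln$ rounds, follow a policy with
$\Delta_{e-1}(\pi)=0$. Split the contexts seen into consecutive lists
$S_1,\dots,S_L$ of length $n$.
\item \emph{Exploring rounds.} In each of the next $n$ rounds, observe $x_t$
and do:
\begin{enumerate}
\item For each level $M$ and each $j\le L$, run $\Design$ with fresh
randomness on $(S_j,x_t)$, $M$ and $\Delta_{e-1}$. Call the output
$P_{t,M,j}$.
\item Draw $a_t$ from
$\displaystyle W_t(a)\doteq\frac{1-1/T}{L^2}\sum_{M,j}W_{P_{t,M,j}}(x_t,a)
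+\frac1{KT}$.
\end{enumerate}
\item Summing over the exploring rounds of this epoch, define (implicitly)
\[
\hat\ell_e(\pi)\doteq\hat\ell_{e-1}(\pi)+\sum_t
\frac{\tilde\ell_t(a_t)\,\I(\pi(x_t)=a_t)}{W_t(a_t)},\qquad
\Delta_e\doteq\hat\ell_e-\min_\pi\hat\ell_e(\pi).
\]
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every class, distribution and adversary, the regret of $\BC$
(Algorithm~\ref{alg:bc}) is $O(L^8\sqrt{T\bd}+L^2C)$.
\end{thm}

We bound $\min F$, carry that bound over to the exploring rounds, and then
compare the simulated noise with the real noise.

\subsection{THE VALUE OF THE DESIGN PROBLEM}

The next lemma is the core of the analysis. It says that a random policy
cannot overfit much on the pairs that it rarely uses.

\begin{lem}\label{lem:key}
Fix $m\le T$ contexts and numbers $M\ge2$ and $\beta\ge1$. Let the $\zeta_c$
be independent Bernoulli variables with mean $1/M$, and let $\pi\in\Pi$ be a
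random policy that may depend on $\zeta$ arbitrarily. If
$U\doteq\{c:\Pr[c\in\pi]\le\beta/M\}$, then
\[
\E\sum_{c\in\pi\cap U}(1-M\zeta_c)\lesssim L^3\sqrt{\beta m\bd}.
\]
\end{lem}

The proof is in Appendix~\ref{app:key}. The sign matters. With the opposite
sign the bound is false, because a policy gains about $M$ for each observed
pair that it adds. This is why we estimate losses, and why the analysis never
needs a uniform upper bound on the estimates.

\begin{lem}\label{lem:value}
For every list of $m\le T$ contexts, every level and every $\Delta$, we have
$\min F\lesssim L^4\sqrt{m\bd}$.
\end{lem}
\begin{proof}
Consider a game in which the minimizer picks $(P,u)$ with
$(2-MW_P)_+\le u\le2$, and the maximizer picks a conditional distribution of
$\pi$ given $\zeta$. The payoff is
\[
\E\sum_{c\in\pi}u_c(1-\zeta_c/\rho_M)-\lambda\,\E\Delta(\pi)
+\lambda\,\E_{\pi'\sim P}\Delta(\pi').
\]
By monotonicity the min-max value is $\min F$. Both strategy sets are compact
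and convex, and the payoff is affine in each strategy. By the minimax theorem
we may let the maximizer move first. Answer with $P$ equal to the law of
$\pi$, and with $u=2\cdot\one_U$ for $U=\{c:W_P(c)\le2/M\}$. The two regret
terms cancel. Lemma~\ref{lem:key}, with $1/\rho_M$ in place of $M$ and
$\beta=16L^2$, bounds what remains.
\end{proof}

For an epoch with parameter $n$, let $\Gamma\lesssim L^4\sqrt{n\bd}$ be one
plus the bound of Lemma~\ref{lem:value} for $m=n+1$. By \eqref{eq:design} and
Markov's inequality, each run of $\Design$ satisfies
\begin{equation}\label{eq:gamma}
\E F(P)\le\Gamma\qquad\text{and}\qquad\Pr[F(P)>\Gamma]\le\frac1{4L}.
\end{equation}

\subsection{COVERAGE OF NEW CONTEXTS}

Each exploring round solves its own design problems, so it is not obvious that
the rounds are well covered jointly. Fix a complete epoch and a level $M$. A
pair $(t,a)$ from an exploring round is \emph{uncovered} at level $M$ if
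$W_{P_{t,M,j}}(x_t,a)\le1/M$ for all $j$. A set $U$ of pairs from the epoch is
\emph{light} if $\phi_M(\one_U)\le\Gamma$. Subsets of light sets are light.

\begin{lem}\label{lem:transfer}
With probability at least $1-1/T$, the pairs uncovered at level $M$ form a
union of at most $4L^2$ light sets.
\end{lem}
\begin{proof}
Condition on the earlier epochs. Generate this epoch by first drawing $(L+1)n$
contexts, indexed by a set $I_0$, and then assigning them to rounds in
uniformly random order. Condition on the contexts. This fixes which subsets of
$I_0\times A$ are light.

Let $I_j$ be the set of indices outside $S_1,\dots,S_j$. For every $i\in I_j$,
imagine an independent run of $\Design$ on $(S_j,x_i)$. For $i\in I_L$ these
are the runs that the algorithm makes. Let $V_j$ be the set of
$(i,a)\in I_j\times A$ to which the run for $i$ gives probability at most
$1/M$. The uncovered pairs are $V_1\cap\dots\cap V_L$.

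Start with $E_0\doteq I_0\times A$. To obtain $E_j'$ from $E_{j-1}$, repeatedly
delete a nonempty light subset that holds at least a $1/(4L)$ fraction of the
current set, until there is none. Then put $E_j\doteq E_j'\cap V_j$. The sets
only shrink, so there are at most $1+4L\ln(KT)\le4L^2$ deletions in all. Every
uncovered pair is deleted or lies in $E_L$.

Condition on the steps before $j$, which determine $E_j'$. Draw $S_j$, draw
$i$ uniformly from $I_j$, and let $S\doteq S_j\cup\{i\}$. Let $P$ be the output
of the run for $i$, and let $U\doteq\{c\in S\times A:W_P(c)\le1/M\}$. Given $S$
and $P$, the index $i$ is uniform in $S$. Therefore
\[
\E|E_j|=\frac{|I_j|}{n+1}\,\E|E_j'\cap U|\le L\,\E|E_j'\cap U|.
\]
If $F(P)\le\Gamma$, then $U$ is light, since $(2-MW_P)_+\ge\one_U$. In that
case $|E_j'\cap U|\le|E_j'|/(4L)$ by the construction of $E_j'$. With
\eqref{eq:gamma} this gives $\E|E_j|\le|E_{j-1}|/2$. Hence
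$\Pr[E_L\ne\emptyset]\le KT2^{-L}\le1/T$.
\end{proof}

\subsection{REGRET ANALYSIS}

We first show that the simulated noise dominates the noise of one real round.

\begin{lem}\label{lem:dom}
Let $W$ be a distribution on $A$ with $W(a)\ge2\rho>0$ for all $a$ in a
nonempty set $U$. Let $a_1\sim W$, let $\ell\in[0,1]^A$, and let the $\zeta_a$
be independent Bernoulli variables with mean $\rho$. For every convex
$f:\R^U\to\R$,
\[
\E f\Bigl(\bigl(\ell(a)(1-\I(a_1=a)/W(a))\bigr)_{a\in U}\Bigr)
\le\E f\Bigl(\bigl(4(1-\zeta_a/\rho)\bigr)_{a\in U}\Bigr).
\]
\end{lem}
\begin{proof}
Draw $a_2,a_3,\ldots\sim W$ and $\tau\sim\mathrm{Poisson}(1)$ independently.
Let $\rho'\doteq-\ln(1-\rho)\le2\rho$. Keep each $a_i\in U$ with $i\le\tau$
independently with probability $\rho'/W(a_i)$, and let $\zeta_a$ indicate that
$a$ is kept at least once. The counts of the kept actions are independent
Poisson variables with mean $\rho'$, so $\zeta$ has the required law.

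Let $\alpha_a$ be the probability that $a$ is kept at some position $i\ge2$.
Then $\alpha_a\le\rho'\,\E(\tau-1)_+\le2\rho\exp(-1)$. The variable
$\E[1-\zeta_a/\rho\mid a_1]$ has mean zero, and it equals
$\gamma_a\doteq1-\alpha_a/\rho\ge1/4$ whenever $a_1\ne a$. So it equals
$\gamma_a(1-\I(a_1=a)/W(a))$. By Jensen's inequality, the left side of the
claim is at most the expectation of $f$ at the vector with entries
$(\ell(a)/\gamma_a)(1-\zeta_a/\rho)$. Monotonicity lets us raise each
multiplier to $4$.
\end{proof}

Let $C_e$ be the expected corruption in epoch $e$.

\begin{lem}\label{lem:err}
For a complete epoch $e$ with $n=2^e$, let
\[
Z_e\doteq\max_\pi\Bigl[n\ell_D(\pi)
-\bigl(\hat\ell_e(\pi)-\hat\ell_{e-1}(\pi)\bigr)-\Delta_{e-1}(\pi)\Bigr].
\]
Then $\E Z_e\le O(L^7\sqrt{n\bd})+C_e$.
\end{lem}
\begin{proof}
All sums are over the exploring rounds of the epoch. By \eqref{eq:vc} in
Appendix~\ref{app:tools}, replacing $n\ell_D(\pi)$ by
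$\sum_t\tilde\ell_t(\pi(x_t))$ costs at most $O(\sqrt{nL\bd})+C_e$ in
expectation. What remains is
\[
Z\doteq\max_\pi\Bigl[\sum_{c\in\pi}\xi_c-\Delta_{e-1}(\pi)\Bigr],\qquad
\xi_{(t,a)}\doteq\tilde\ell_t(a)\Bigl(1-\frac{\I(a_t=a)}{W_t(a)}\Bigr).
\]
Note that $Z\le n$ always.

Condition on the earlier epochs, on this epoch's draws from $D$, and on the
randomness of $\Design$. This fixes every $W_t$. Assign each pair to the
largest level $M$ at which it is uncovered; all pairs are uncovered at level
$1$. Such a pair has $W_t(a)\ge1/(4L^2M)=2\rho_M$. Indeed, either some run at
level $2M$ gives it probability above $1/(2M)$, or $M=2^{L-1}\ge KT$ and the
uniform term suffices.

By Lemma~\ref{lem:transfer}, except with probability $L/T$, the pairs split
into at most $4L^3=1/(4\lambda)$ disjoint sets $U$, each of which consists of
pairs of one level and is light at that level. Since $\Delta_{e-1}\ge0$, we
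then have $Z\le\sum_UZ_U$, where
\[
Z_U\doteq\max_\pi\Bigl[\sum_{c\in\pi\cap U}\xi_c
-4\lambda\Delta_{e-1}(\pi)\Bigr].
\]

Fix $U$, of level $M$. Going from the last round to the first, replace the
$\xi_c$ of that round by independent variables $4(1-\zeta_c/\rho_M)$. When we
reach round $t$, the later terms are already independent of the interaction,
and $\tilde\ell_t$ is fixed before $a_t$ is drawn. So Lemma~\ref{lem:dom}
applies conditionally, and the replacement does not decrease the expectation.
Thus $\E Z_U\le4\phi_M(\one_U)\le4\Gamma$, and $\E Z\le16L^3\Gamma+L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a complete epoch $e$, put
\[
Y_e\doteq\hat\ell_e(\pimax)-\hat\ell_{e-1}(\pimax)-2^e\ell_D(\pimax),\qquad
\Xi_e\doteq Z_e+Y_e+\Delta_{e-1}(\pimax).
\]
The estimates are unbiased for the corrupted losses, so $\E Y_e\le C_e$. The
function $\hat\ell_e-\hat\ell_{e-1}+\Delta_{e-1}$ differs from $\hat\ell_e$ by
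a constant. It is at least $2^e\ell_D(\pi)-Z_e$ at every $\pi$, and it equals
$2^e\ell_D(\pimax)+Y_e+\Delta_{e-1}(\pimax)$ at $\pimax$. Hence
$\hat\ell_e(\pi)-\hat\ell_e(\pimax)\ge2^e\Delta_D(\pi)-\Xi_e$, which gives
\begin{equation}\label{eq:inv}
\Delta_e(\pimax)\le\Xi_e\qquad\text{and}\qquad
2^e\Delta_D(\pi)\le\Delta_e(\pi)+\Xi_e\quad\text{for all }\pi.
\end{equation}
The first inequality and Lemma~\ref{lem:err} yield
\[
\E\Xi_e\le\sum_{e'\le e}\E[Z_{e'}+Y_{e'}]\lesssim L^7\sqrt{2^e\bd}+C.
\]

Now consider epoch $e+1$, and measure regret with the uncorrupted rewards. By
\eqref{eq:inv}, a greedy round has expected regret at most $2^{-e}\E\Xi_e$.

In an exploring round, the uniform term costs at most $1/T$. For the other
terms, fix $M$ and $j$ and let $\pi\sim P_{t,M,j}$. The draws from $D$ in
round $t$ and in the rounds of $S_j$ are i.i.d.\ and independent of
$\Delta_e$, and $\Design$ treats them symmetrically. So $\E\ell_t(\pi(x_t))$
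equals the expected average loss of $\pi$ on all of these draws. By
\eqref{eq:vc}, this is at most $\E\ell_D(\pi)+O(\sqrt{L\bd/2^e})$. Also
$\E\Delta_e(\pi)\le\Gamma/\lambda\lesssim L^7\sqrt{2^e\bd}$, by
\eqref{eq:gamma} and $\phi_M\ge0$.

Applying \eqref{eq:inv} again, every round of epoch $e+1$ has expected regret
$O(2^{-e}(L^7\sqrt{2^e\bd}+C))$. The epoch has at most $(L+1)2^{e+1}$ rounds,
so it contributes $O(L^8\sqrt{2^e\bd}+LC)$. There are at most $L$ epochs.
Epoch $0$ contributes at most $L+1$, and returning to the corrupted rewards
adds at most $C$.
\end{proof}

\section{USING AN ARGMAX ORACLE}\label{sec:oracle}

We use the online Frank--Wolfe method of \citet{HazanKale12}. On a compact
convex set of diameter $b$, against any sequence of $\tau$ linear costs of
norm at most $b'$, it has regret $O(bb'\tau^{3/4})$. Each step makes one
linear optimization over the set, and the iterates are explicit convex
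combinations of the points returned.

\begin{thm}\label{thm:oracle}
$\BC$ can be implemented with $\mathrm{poly}(K,T)$ calls to $\AMO$ and
$\mathrm{poly}(K,T)$ additional time.
\end{thm}
\begin{proof}
Up to a constant, $\Delta$ is a sum of stored costs. So one oracle call
minimizes it, and one call maximizes any linear function of
$(\one_\pi,\Delta(\pi))\in\R^{mK+1}$. Let $\mathcal C$ be the convex hull of
these vectors. $\Design$ must minimize
$F(W,s)=\phi_M((2-MW)_+)+\lambda s$ over $(W,s)\in\mathcal C$.

Given $W$, let $u\doteq(2-MW)_+$. Draw $\zeta$, find a maximizer $\pi$ in
\eqref{eq:phi} with one oracle call, and set
\[
g_c\doteq\I(u_c>0)\,\I(c\in\pi)\,(1-\zeta_c/\rho_M).
\]
Then $\E g$ is a subgradient at $u$ of the restriction of $\phi_M$ to the
coordinates where $u_c>0$. By monotonicity, $\E g\ge0$ and
$\phi_M(u')\ge\phi_M(u)+\E g\cdot(u'-u)$ for all $u'\ge0$. If
$u'=(2-MW')_+$ and $u_c>0$, then $u'_c-u_c\ge-M(W'_c-W_c)$. So the expectation
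of $(-Mg,\lambda)$ is a subgradient of $F$.

Feed these random vectors to online Frank--Wolfe as linear costs. By
convexity, the average of $\tau$ iterates has expected suboptimality
$O(bb'\tau^{-1/4})$. Since $0\le\Delta\le KT^2$ and $M\le KT^2$, both $b$ and
$b'$ are polynomial in $K$ and $T$. A polynomial $\tau$ therefore gives
\eqref{eq:design}.
\end{proof}

\section{EXACTLY I.I.D. REWARDS}\label{sec:exact}

A learner that trusts the i.i.d.\ assumption can evaluate an action by testing
it thoroughly on a few random contexts, using different contexts for different
actions. We show that this can beat $\sqrt{T\bd}$ by a polynomial factor, and
that oracle algorithms cannot keep up.

\begin{thm}\label{thm:sep}
Let $T=k^2$ be large enough, let $K=k+1$, and let $C=0$. There is a family of
classes with the following properties.
\begin{enumerate}
\item For each class in the family, some algorithm has regret
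$O(L^2T^{9/10})$ for all $D$.
\item Every oracle algorithm that makes at most $2^{T^{1/5}}/T^3$ calls has
regret at least $T/20$ for some class in the family, some argmax oracle for
it, and some $D$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $A=\{0,\dots,k\}$ and $X=\{1,\dots,n\}$ with $n=100T$, and let $s=20k$.
For $a\ge1$ and $h\in\{0,1\}^n$, define $\pi_{a,h}(x)\doteq a\,h(x)$. Let
$\mu$ be the law of $n$ independent Bernoulli bits with mean $1/3$. Put
$N_0\doteq\lceil2^{T^{1/5}}\rceil$ and $\delta\doteq(n+1)^2/N_0$.

By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of
$\{0,1\}^n$. A set of measure at least $\delta$ is missed by $N_0$ draws from
$\mu$ with probability at most $\exp(-(n+1)^2)$. So we can fix a set $\cG$ of
at most $N_0$ strings that meets every halfspace of measure at least $\delta$.
Let $\Pi_0$ consist of all $\pi_{a,h}$ with $h$ within Hamming distance $s$ of
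$\cG$. The family consists of the classes $\Pi_0\cup\{\pi_{a,f}\}$, for all
$a\ge1$ and $f\in\{0,1\}^n$.

\emph{Part 1.} Let $\epsilon\doteq T^{-1/10}$, and let $m$ be a large enough
constant times $L/\epsilon^2$. Write $p(x)$ for the probability of context $x$
and $\theta(x,a)$ for the mean reward. By Bernstein's inequality and union
bounds, all the estimates and counts below are as claimed with probability
$1-O(1/T)$.

From $O(Ls/\epsilon)$ contexts, the learner finds a set $H$ that contains
every $x$ with $p(x)\ge2\epsilon/s$ and no $x$ with $p(x)<\epsilon/(2s)$. For
$a\ge1$ and $g\in\cG\cup\{f\}$, define
\[
V_1(a,g)\doteq\sum_{x\notin H}p(x)\,\theta(x,\pi_{a,g}(x)),\qquad
V_2(a)\doteq\sum_{x\in H}p(x)\max\{\theta(x,0),\theta(x,a)\}.
\]
Any $s$ contexts outside $H$ have mass at most $2\epsilon$, so
$\max_{a,g}[V_1(a,g)+V_2(a)]\ge\eta_D(\pimax)-2\epsilon$.

Uniform exploration for $O(K(L+\ln N_0)/\epsilon^2)$ rounds estimates every
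$V_1(a,g)$ within $\epsilon$. To estimate $V_2$, the learner observes a
separate sample of $m$ contexts for each $a$. For each sampled $x\in H$, it
schedules $m$ plays of $a$ and $m$ plays of $0$ on later visits to $x$. A
context is sampled $O(kmp(x)+L)$ times in total, so it has $O(km^2p(x)+Lm)$
scheduled plays. All of them are finished within $O(km^2+Lms/\epsilon)$
rounds, and they give every $V_2(a)$ within $O(\epsilon)$.

The learner picks the pair $(a,g)$ with the best estimate. In $O(ms/\epsilon)$
more rounds it estimates $\theta(x,0)$ and $\theta(x,a)$ within $\epsilon$ for
all $x\in H$. From then on it plays the empirically better of these two
actions on $H$, and follows $\pi_{a,g}$ elsewhere. Exploration takes
$O(L^2T^{9/10})$ rounds, and each later round has regret $O(\epsilon)$.

\emph{Part 2.} Draw $f_1,\dots,f_k\sim\mu$ and a uniform
$a^*\in\{1,\dots,k\}$, all independent. Contexts are uniform, with $r(0)=1/2$
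and $r(a)=f_a(x)$ for $a\ge1$. The class is $\Pi_0$ together with the planted
policy $\pi_{a^*,f_{a^*}}$, whose expected value is $2/3$. The oracle answers
from $\Pi_0$ by a fixed rule, unless the planted policy is strictly better.

Compare this with a run in which the oracle always answers from $\Pi_0$. That
run is independent of $a^*$, so it plays $a^*$ more than $s$ times with
probability at most $T/(ks)=1/20$. Consider a query in it, made when $a^*$ has
been played on a set $O$ of at most $s$ contexts. The query gives
$\pi_{a^*,h}$ a score $w_0+w\cdot h$. Each $g\in\cG$ can be changed to agree
with $f_{a^*}$ on $O$ without leaving $\Pi_0$. So the planted policy can be
strictly better only if
\[
\sum_{x\notin O}w_xf_{a^*}(x)>\max_{g\in\cG}\sum_{x\notin O}w_xg(x).
\]
This places $f_{a^*}$ in a halfspace that misses $\cG$ and involves only
unobserved bits, which has conditional probability below $\delta$. For large
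$T$ there are at most $1/(20\delta)$ queries. Hence the two runs coincide with
probability at least $0.9$.

In the comparison run, every action has expected reward at most $1/2$ at a new
context, and each context is a repeat with probability at most $1/100$. So the
real run has expected reward at most $0.505T+0.1T$, and its average regret is
at least $(2/3-0.605)T\ge T/20$.
\end{proof}

In these classes the blocks $\{1,\dots,k\}\times\{a\}$ for $a\ge1$ form a
$(k,k,k)$-system, so $\bd\ge T$. Part~1 therefore also shows that
Theorem~\ref{thm:lower} fails for learners that need only handle $C=0$.

\appendix

\section{Standard Inequalities}\label{app:tools}

\emph{Sauer's lemma.} A family of subsets of a $p$-element set that shatters
no set of size $d$ has at most $\sum_{i<d}\binom pi$ members. For $p\le KT$
this is at most $2^{Ld}$.

\emph{Uniform convergence.} On $m\le T$ contexts, $\Pi$ has VC dimension at
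most $\min\{v,T\}\le\bd$. Sauer's lemma, symmetrization and the maximal
inequality for finite classes then give, for $m$ independent draws from $D$,
\begin{equation}\label{eq:vc}
\E\max_\pi\Bigl|\sum_{i=1}^m\ell_i(\pi(x_i))-m\ell_D(\pi)\Bigr|
\lesssim\sqrt{mL\bd}.
\end{equation}

\emph{Bernstein and Chernoff bounds.} A sum of independent centered variables,
each at most $b$ in absolute value and with total variance at most $V$,
exceeds $\sqrt{2Vy}+by$ with probability at most $e^{-y}$. A binomial variable
with mean at most $y/6$ is at least $y$ with probability at most $2^{-y}$.

\emph{Talagrand's inequality} \citep[Theorem~7.7.1]{Alon08}. Let $f$ be a
function of independent variables that changes by at most one when one
variable changes. Suppose that for every integer $b$, whenever $f\ge b$, the
values of some $b$ variables already force $f\ge b$. Then
$\Pr[f\le b/2]\Pr[f\ge b]\le e^{-b/16}$.

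\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\subsection{Preliminaries}

Let $\cF\doteq\{\pi'\cap U:\pi'\in\Pi\}$, let $\mathbf z\doteq\pi\cap U$ be its
random member, and put
\[
G\doteq\sqrt{m\bd},\qquad\Psi(z)\doteq\sum_{c\in z}(1-M\zeta_c).
\]
We must show that $\E\Psi(\mathbf z)\lesssim\sqrt\beta L^3G$. A member of
$\cF$ has at most one pair at each index $i\le m$. The \emph{distance} between
two sets of pairs is the number of indices at which they differ. A
\emph{$q$-sample} contains each index independently with probability $q$.

We always have $\Psi(z)\le|z|\le m$, so we may assume $\bd<m$. Then
$K_0\le\bd$ by Lemma~\ref{lem:basic}, and therefore
\begin{equation}\label{eq:size}
\E|\mathbf z|\le\beta mK_0/M\le\beta G^2/M.
\end{equation}
This settles the case $M>\sqrt\beta G$. From now on, assume
$M\le\sqrt\beta G$.

The plan is as follows. If $\mathbf z$ often contains a set shattered by its
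neighbors, then independent copies of $\mathbf z$ form a system of large
value. So $\mathbf z$ usually contains no such set, and we bound $\Psi$ on all
such members of $\cF$ by chaining.

\subsection{From Local Shattering to a System}

Let $Y$ be a set of indices and $d$ a positive multiple of $4$. Call $z\in\cF$
\emph{$d$-flexible on $Y$} if some $B\subseteq z\cap(Y\times A)$ of size $d$
is shattered by the members of $\cF$ that differ from $z$ in at most $96Ld$
indices of $Y$.

\begin{lem}\label{lem:flex}
If $Y$ is fixed, $|Y|\le n$ and $nM\le8T$, then
\[
\Pr[\mathbf z\text{ is $d$-flexible on }Y]\lesssim\frac{\beta Ln\bd}{Md^2}.
\]
\end{lem}
\begin{proof}
Call the probability $\alpha$. We may assume $\alpha>0$, and then $d\le n$ and
$d\le\bd$. Let $M'\doteq\lfloor M/(6144\beta L)\rfloor$. If $M'=0$, the right
side is at least $1/6144$ and we are done.

Otherwise, draw independent copies $z_1,\dots,z_{M'}$ of $\mathbf z$. For each
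flexible $z_j$, choose a set $B_j$ as in the definition and one witness
$w\in\cF$ for each of its $2^d$ subsets, all as functions of $z_j$ alone. Let
$O_j\doteq\bigcup_{i\ne j}z_i$. Given $z_j$, each pair lies in $O_j$ with
probability at most $M'\beta/M\le1/(6144L)$.

Call a witness $w$ \emph{spoiled} if $(w\setminus z_j)\cap(Y\times A)$ has
more than $d/4$ pairs in $O_j$. The expected number of such pairs is at most
$d/64$, so $w$ is spoiled with probability at most $1/16$. Hence more than
half of the witnesses are spoiled with probability at most $1/8$. Also
$|B_j\cap O_j|>d/4$ with probability at most $1/16$. Say that a flexible $z_j$
\emph{survives} if neither of these two events occurs. Some outcome has at
least $\alpha M'/2$ survivors, and we fix it.

The unspoiled witnesses of a survivor realize at least
$2^{d-1}>\sum_{i<d/2}\binom di$ subsets of $B_j$. By Sauer's lemma they
shatter $d/2$ of its pairs. So they shatter a set
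$B_j'\subseteq z_j\setminus O_j$ of size $d/4$. For two survivors $i\ne j$,
the set $B_i'$ is disjoint from $z_j$ and lies in $O_j\cap(Y\times A)$. An
unspoiled witness for $j$ therefore has at most $d/4$ pairs in
$\bigcup_{i\ne j}B_i'$. These sets lie in $U$, so the same is true of a policy
that gives rise to the witness.

Finally, map each $(i,a)$ to $(x_i,a)$. Two pairs with the same image belong
to the same members of $\cF$. So the map is injective within each $B_j'$, which
is shattered, and across different ones, which are separated by the $z_j$. We
obtain a system with at most $|Y|$ contexts and between $\alpha M'/2$ and $M'$
blocks of size $d/4$. Since $|Y|M'\le T$, we get
$\bd\ge\alpha M'd^2/(32n)$.
\end{proof}

\subsection{Rigid Sets}

Let $R_0\doteq8\sqrt\beta L^2G$. We may assume $R_0\le m$, since
$\Psi\le m$. Fix $R\in[R_0,m]$. The \emph{scales} are the numbers
$d\in\{4,8,16,\dots\}$ with $2LMd\le R$. There is at least one, and there are
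at most $L$. Define
\[
s_d\doteq\frac{R^2}{LMd},\qquad
q_d\doteq\frac{4Ld}{s_d}=\frac{4L^2Md^2}{R^2}\le\frac1M.
\]
The largest scale $d_*$ has $4LMd_*>R$, so $s_{d_*}<4R$ and $q_{d_*}>1/(4M)$.

Call $z\in\cF$ \emph{rigid} if $|z|\le s_4$ and, for each scale $d$, the
probability that $z$ is $d$-flexible on a $q_d$-sample is at most $1/4$. This
property does not depend on the outcome of $\zeta$.

\begin{lem}\label{lem:rigid}
$\Pr[\mathbf z\text{ is not rigid}]\lesssim\beta L^4G^2/R^2$.
\end{lem}
\begin{proof}
By \eqref{eq:size}, $\Pr[|\mathbf z|>s_4]\le4\beta LG^2/R^2$. Now fix a scale
$d$, let $Y$ be a $q_d$-sample independent of $\mathbf z$, and let
$n\doteq8q_dm$. Then $nM\le8T$ and $\Pr[|Y|>n]\le1/8$. If $z$ violates the
condition at scale $d$, then with probability at least $1/8$ it is flexible on
$Y$ and $|Y|\le n$. By Lemma~\ref{lem:flex}, the probability that $\mathbf z$
violates the condition is therefore
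$O(\beta Ln\bd/(Md^2))=O(\beta L^3G^2/R^2)$. Sum over the scales.
\end{proof}

For each scale $d$, let $\cN_d$ be a maximal family of rigid sets with
pairwise distances at least $s_d$. Every rigid set is within $s_d$ of $\cN_d$.

\begin{lem}\label{lem:net}
$|\cN_d|\le2^{3Ld}$ for every scale $d$.
\end{lem}
\begin{proof}
We claim that there are no $2^{Ld+1}$ rigid sets with all pairwise distances
in $[s_d,4s_d]$. Suppose that there are, and let $Y$ be a $q_d$-sample. The
number of indices of $Y$ at which two of the sets differ is binomial, with
mean between $4Ld$ and $16Ld$. So all these numbers lie in $[1,96Ld]$ with
probability at least $1-2^{2Ld+1}(e^{-4Ld}+2^{-96Ld})\ge3/4$.

On this event, consider those of the sets that are not $d$-flexible on $Y$.
They shatter no $d$ pairs of $Y\times A$, because a shattered set would lie
inside one of them and make it flexible. Their restrictions to $Y\times A$ are
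distinct, so by Sauer's lemma there are at most $2^{Ld}$ of them. Thus at
least half of the sets are flexible. By averaging, one of the sets is flexible
with probability at least $3/8$. This contradicts rigidity and proves the
claim.

The claim applies to $\cN_4$, which has diameter at most $2s_4$. For $d>4$, it
applies to the members of $\cN_d$ within $s_{d/2}=2s_d$ of any one member of
$\cN_{d/2}$. Hence $\log_2|\cN_d|\le\sum_{d'\le d}(Ld'+1)\le3Ld$, where the
sum is over scales.
\end{proof}

Below the last net, a set can gain much only by dropping pairs with
$\zeta_c=1$. The next lemma limits this. It uses the fact that, inside a
single policy, sampling pairs is the same as sampling indices.

\begin{lem}\label{lem:drop}
Let $z$ be rigid and $d=d_*$. With probability at least $1-32e^{-20Ld}$, every
$z'\in\cF$ within distance $s_d$ of $z$ satisfies
$\sum_{c\in z\setminus z'}\zeta_c\le5120Ld$.
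\end{lem}
\begin{proof}
For each such $z'$, take the set of indices of the pairs in $z\setminus z'$.
Let $\cE$ be the family of these sets, and let
$f(Y)\doteq\max_{E\in\cE}|E\cap Y|$. The quantity to be bounded has the law of
$f$ on a $(1/M)$-sample.

Let $Y$ be a $q_d$-sample. For every set of $d$ indices shattered by $\cE$,
fix in advance $2^d$ sets $z'$ that witness this. There are at most
$(2m)^d\le2^{Ld}$ witnesses in all. Each differs from $z$ in more than $96Ld$
indices of $Y$ with probability at most $2^{-96Ld}$. If none does and $\cE$
shatters $d$ indices of $Y$, then $z$ is $d$-flexible on $Y$. Since $z$ is
rigid, it follows that with probability at least $2/3$ the family $\cE$
shatters no $d$ indices of $Y$. In that case it has at most $2^{Ld}$ distinct
intersections with $Y$.

Form $Y'$ by keeping each index of $Y$ with probability $1/2$. Let $\mathcal A$
be the event that some $E\in\cE$ has $|E\cap Y'|\ge160Ld$ and
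$|E\cap(Y\setminus Y')|\le40Ld$. Given $Y$, a fixed intersection $E\cap Y$
splits this unevenly with probability at most $e^{-20Ld}$, by Hoeffding's
inequality. So
\[
\Pr[\mathcal A]\le1/3+2^{Ld}e^{-20Ld}\le0.4.
\]
On the other hand, condition on a $Y'$ with $f(Y')\ge160Ld$, and take an $E$
attaining $f(Y')$. The expected size of $E\cap(Y\setminus Y')$ is at most
$q_ds_d=4Ld$, so $\mathcal A$ has conditional probability at least $0.9$.
Hence $\Pr[f(Y')\ge160Ld]\le1/2$. Talagrand's inequality now gives
\[
\Pr[f(Y')\ge320Ld]\le2e^{-20Ld}.
\]

The rate of $Y'$ exceeds $1/(8M)$. The union of $16$ independent copies of it
has rate at least $1-e^{-2/M}\ge1/M$. Since $f$ is monotone and subadditive,
the lemma follows.
\end{proof}

\subsection{Chaining}

Give each member of $\cN_4$ the parent $\emptyset$. For $d>4$, give each
member of $\cN_d$ a parent in $\cN_{d/2}$ within distance $2s_d$. The
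difference of $\Psi$ between a member of $\cN_d$ and its parent is a sum of at
most $4s_d$ independent centered terms, each with variance and absolute value
at most $M$. By Bernstein's inequality, except with probability $e^{-4Ld}$,
this difference is at most
\[
\sqrt{32Ms_dLd}+4MLd\le8R.
\]
Take a union bound over all nets, using Lemma~\ref{lem:net}, and apply
Lemma~\ref{lem:drop} to every member of $\cN_{d_*}$. The total failure
probability is at most $3e^{-4L}\le1/T$.

Outside this failure event, $\Psi\le8LR$ on $\cN_{d_*}$. Every rigid $z'$ is
within $s_{d_*}$ of some $z\in\cN_{d_*}$, and
\[
\Psi(z')-\Psi(z)\le|z'\setminus z|+M\sum_{c\in z\setminus z'}\zeta_c
\le s_{d_*}+5120LMd_*\lesssim R.
\]
So for an absolute constant $c_0\ge1$, all rigid sets have $\Psi\le c_0LR$.
This holds for all of them at once, so the dependence of $\mathbf z$ on
$\zeta$ does not matter. With Lemma~\ref{lem:rigid} we get
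\[
\Pr[\Psi(\mathbf z)>c_0LR]\lesssim\frac{\beta L^4G^2}{R^2}+\frac1T
\qquad\text{for all }R\in[R_0,m].
\]
For $R>m$ the probability is zero. Integrating over $R$ gives
\[
\E\Psi(\mathbf z)\lesssim L\Bigl(R_0+\frac{\beta L^4G^2}{R_0}+1\Bigr)
\lesssim\sqrt\beta\,L^3G,
\]
which proves Lemma~\ref{lem:key}.\qed

\end{document}
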